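# The limit of the central path in analytic convex semidefinite programming, and its exact worst-case rate in the linear case

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex semidefinite programs with real analytic data, a nonempty compact optimal set and a Slater point. We identify the limit of the central path without assuming strict complementarity. Every such program has an essentially unique weighted homogeneous principal part that satisfies the same assumptions, and the primal and dual limits are given by one barrier minimization for this principal part. The result extends to strictly convex penalty functions with a logarithmic tail, and to inexact iterates whose gradient residual is $o(r)$, where $r$ is the penalty parameter. For linear semidefinite programs we prove that the central path is an analytic function of $r^{1/q}$ at $r=0$, with $q\le 2^\tau$ and $\tau$ the complementarity defect. For matrices of order $m\ge2$ it therefore converges at the rate $O(r^{1/2^{m-2}})$. Both bounds are attained. In the linear case we also determine which sets of decay exponents of the eigenvalues can occur.

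**Keywords** Semidefinite programming · Penalty and barrier methods · Central path · Strict complementarity · Rate of convergence

## 1 Introduction

We write $S^m$ for the real symmetric matrices of order $m$, with inner product $A\cdot B=\operatorname{trace}(AB)$ and Löwner order $\succeq$. A map $G:\mathbb R^n\to S^m$ is called $\succeq$ convex when $x\mapsto u^tG(x)u$ is convex for every $u\in\mathbb R^m$. Given such a map and a convex function $f:\mathbb R^n\to\mathbb R$, we study the problem

$$(\mathrm P)\qquad v=\inf\{f(x)\mid x\in C\},\qquad C=\{x: G(x)\preceq0\}.$$

Throughout the paper $f$ and $G$ are real analytic on $\mathbb R^n$, and we assume:

- $(A_1)$ the optimal set $S$ of (P) is nonempty and compact;
- $(A_2)$ $G(x^0)\prec0$ for some $x^0$.

When $f$ and $G$ are affine, (P) is a linear semidefinite program (SDP).

Auslender and Ramírez (2006) associate with a scalar penalty function $\theta$ and a parameter $r>0$ the function and the multiplier

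$$\phi_r(x)=f(x)+r\operatorname{trace}\theta\big(G(x)/r\big),\qquad Y=\theta'\big(G(x)/r\big).\tag{1.1}$$

Under $(A_1)$ and $(A_2)$ they prove that approximate minimizers and their multipliers stay bounded as $r\to0$, and that all cluster points are optimal. This leaves open which optimal solution is selected, and how fast it is approached. For linear programming the selected solution was studied by Auslender et al. (1997). For SDP both questions have, to our knowledge, only partial answers, even for $\theta(u)=-\log(-u)$. In that case the minimizers and multipliers form the central path $(x(r),Y(r))$.

The central path is known to converge for linear SDP (Halická et al. 2002). Convergence results for analytic data are due to Monteiro and Zhou (1998) and Graña Drummond and Peterzil (2002). For $C^\infty$ data convergence can fail (Gilbert et al. 2005).

To describe what is known about the limit, let $T$ be the optimal set of the Lagrangian dual, and define the *complementarity defect*

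$$\tau=m-\max_{x\in S}\operatorname{rank}G(x)-\max_{Y\in T}\operatorname{rank}Y .$$

Strict complementarity means $\tau=0$. For a linear SDP with $\tau=0$, the limit is the analytic center of the optimal set (Luo et al. 1998), and the path is analytic at $r=0$ (Halická 2002). Halická et al. (2002) showed that for $\tau>0$ the limit need not be the analytic center. Partial descriptions of it were given by Sporre and Forsgren (2002) and Halická et al. (2005). The work closest to ours is da Cruz Neto et al. (2005). They characterize the limit, and prove analyticity in $r^{1/4}$, for linear SDPs whose degenerate blocks are $O(\sqrt r)$ along the path.

For general linear SDPs, the error bounds of Sturm (2000) control the distance from the path to the optimal set, but not the distance to the limit. Basu and Mohammad-Nezhad (2022) bound the latter by $O(r^{1/\gamma})$ with $\gamma=2^{O(n+m^2)}$. The same authors (2024) show that the path is analytic in $r^{1/\rho}$ for some integer $\rho=2^{O(n^2+nm^2+m^4)}$. An index of this kind fixes the order of the predictor in the superlinear methods of Mohammad-Nezhad et al. (2026).

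We obtain three results.

Firstly, we give weights to the variables and to the rows of $G$, in suitable orthonormal bases, and keep only the terms of lowest allowed weight in the data. We prove that exactly one choice of weights makes the truncated problem satisfy $(A_1)$ and $(A_2)$ again (Theorem 3.1). We call this problem the *principal part* of (P). Its definition does not involve the central path.

Secondly, we prove that the limits of $x(r)$ and $Y(r)$ are projections of a single point of the central path of the principal part (Corollary 4.1). A similar formula holds for every strictly convex $\theta$ with a logarithmic tail in the class $F_1$ of Auslender and Ramírez, and for inexact iterates with residual $o(r)$ (Theorem 4.1).

Thirdly, for linear SDP we show that the eigenvalues of $-G(x(r))$ decay like powers $r^{a}$, where each exponent $a\in\,]0,1[$ is the midpoint of two other exponents. This is the only restriction on the set of exponents (Theorem 5.1 and Proposition 6.2). The path is analytic in $r^{1/q}$, where $q$ is their least common denominator, and for $m\geq 2$

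$$q\le2^\tau\le2^{m-2},\qquad \|x(r)-x^*\|+\|Y(r)-Y^*\|=O(r^{1/q})$$

(Theorem 5.2). Thus both $\gamma$ and $\rho$ can be taken at most $2^{m-2}$, whatever the number of variables, and this value cannot be lowered.

Some ingredients have antecedents. Rescaling the path and applying the implicit function theorem is the method of Halická (2002) and da Cruz Neto et al. (2005), where the exponents are known in advance. The new point is that a rescaling by powers of $r$ in a *fixed* basis always exists. Weighted homogeneous principal parts of a single convex function of finite type appear in Schulz (1991). Averaging relations between exponents appear in Allamigeon et al. (2018), for generic nonarchimedean SDPs.

Our results do not cover penalties without a logarithmic tail, such as the exponential penalty and the inverse barrier. The constants in the rates depend on the instance, and we do not claim that the principal part can be computed efficiently.

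Section 2 collects the tools. Section 3 constructs the principal part, and section 4 identifies the limits. Section 5 treats linear SDP, and section 6 shows that its results are sharp.

## 2 Preliminaries

We put $M=-G$ and $K_r=\{x\in C: f(x)\le v+r\}$. For positive functions of $r$, the notation $g\asymp h$ means that $g/h$ and $h/g$ are bounded as $r\to0^+$.

### 2.1 Penalty functions

The class $F_1$ consists of the convex nondecreasing functions $\theta:\mathbb R\to\mathbb R\cup\{+\infty\}$ that are $C^1$ on $\operatorname{dom}\theta=\,]-\infty,b[$, where $b\in[0,+\infty]$, and satisfy

$$\lim_{u\to b^-}\theta(u)=+\infty,\qquad\lim_{u\to+\infty}\theta(u)/u=+\infty,\qquad\lim_{u\to-\infty}\theta(u)/u=0 .$$

Let $F_{\log}$ be the set of $\theta\in F_1$ that are strictly convex on their domain and have a *logarithmic tail*, in the sense that

$$\kappa:=\lim_{s\to+\infty}s\,\theta'(-s)\quad\text{exists and lies in }]0,+\infty[.\tag{2.1}$$

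This class contains the log barrier $-\log(-u)$, the modified barrier $-\log(1-u)$, and the quadratic-logarithmic penalty of Ben-Tal and Zibulevsky (1997).

The function $\Psi_\theta(A)=\operatorname{trace}\theta(A)$ is convex and isotone, and it is $C^1$ on its open domain (Auslender and Ramírez 2006, Proposition 2.3). For $\theta\in F_{\log}$ it is strictly convex there (Lewis 1996). It is also strictly isotone, because $\theta$ is strictly increasing.

**Proposition 2.1** (Auslender and Ramírez 2006, Proposition 2.1 and Theorem 3.1) *Under $(A_1)$ and $(A_2)$, the sets $K_r$ are compact, and $\phi_r$ attains its minimum for all $\theta\in F_1$ and $r>0$.*

**Lemma 2.1** *Let $\theta\in F_{\log}$, and let $\Gamma$ be a $\succeq$ convex map from a segment $[z,z']$ into $\operatorname{dom}\Psi_\theta$. If $\Psi_\theta\circ\Gamma$ is affine, then $\Gamma$ is constant.*

*Proof* For $0<s<1$, both inequalities in

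$$\Psi_\theta\big(\Gamma((1-s)z+sz')\big)\le\Psi_\theta\big((1-s)\Gamma(z)+s\Gamma(z')\big)\le(1-s)\Psi_\theta(\Gamma(z))+s\Psi_\theta(\Gamma(z'))$$

are equalities. Strict convexity gives $\Gamma(z)=\Gamma(z')$. Strict isotonicity then gives $\Gamma((1-s)z+sz')=\Gamma(z)$. □

### 2.2 The central path

By $(A_2)$ each $K_r$, $r>0$, has nonempty interior. By convexity,

$$K_{\lambda r}-\bar x\subseteq\lambda(K_r-\bar x)\qquad\text{for }\bar x\in S,\ \lambda\ge1.\tag{2.2}$$

**Lemma 2.2** *For $r>0$, the function $f-r\log\det M$ has a unique minimizer $x(r)$ on $\{x:M(x)\succ0\}$. Moreover $x(r)\in K_{mr}$, and*

$$M(x)\preceq(m+\lambda)\,M(x(r))\qquad\text{for }\lambda>0,\ x\in K_{\lambda r}.\tag{2.3}$$

*Proof* Let $x(r)$ be any minimizer, and set $Y(r)=rM(x(r))^{-1}$. The gradient of the convex function $f-Y(r)\cdot M$ vanishes at $x(r)$. Hence

$$Y(r)\cdot M(x)\le mr+f(x)-f(x(r))\qquad\text{for all }x .$$

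Taking $x\in S$ gives $x(r)\in K_{mr}$. Taking $x\in K_{\lambda r}$ gives $M(x(r))^{-1}\cdot M(x)\le m+\lambda$, which implies (2.3).

On a segment of minimizers, the convex functions $f$ and $-r\log\det M$ have constant sum, so both are affine. By Lemma 2.1, $M$ is constant there, and so is $f$. If the segment were not a point, analyticity would make $M$ and $f$ constant on a whole line. That line would lie in the compact set $K_{mr}$, which is impossible. □

### 2.3 Subanalytic curves of positive definite matrices

We use three standard facts about globally subanalytic sets and maps (van den Dries 1986; van den Dries and Miller 1996).

- The class contains the semialgebraic sets and the restrictions of analytic functions to compact cubes, and it is closed under first-order definitions.
- A globally subanalytic family of nonempty sets has a globally subanalytic selection.
- A globally subanalytic function of $r>0$ is given, for small $r$, by a convergent Puiseux series $\sum_{k\ge k_0}c_kr^{k/p}$.

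In particular, the coordinates of $x(r)$ and the entries of $M(x(r))$ are such series.

The eigenvectors of a curve of matrices usually turn as $r\to0$. The next lemma says that, for an almost monotone curve, a fixed basis nevertheless describes its size in all directions.

**Lemma 2.3** *Let $Q(r)\succ0$ be a $d\times d$ matrix whose entries are convergent Puiseux series. Suppose that $Q(r)\preceq\gamma\,Q(2r)$ for some constant $\gamma$ and all small $r$. Then there are an orthonormal basis $e_1,\dots,e_d$ and rational numbers $a_1,\dots,a_d$ such that the matrix*

$$\tilde Q(r)=\big(r^{-a_i-a_k}\,e_i^tQ(r)e_k\big)_{i,k}$$

*converges to a positive definite matrix as $r\to0^+$.*

*Proof* Let $\mathcal U$ be the real vector space of finite sums $u(r)=\sum_sr^su_s$, with $s\in\mathbb Q$ and $u_s\in\mathbb R^d$. Set $|u|_r=(u(r)^tQ(r)u(r))^{1/2}$. For $u\ne0$, the function $|u|_r^2$ is a positive Puiseux series, so $|u|_r\asymp r^{\omega(u)}$ for some rational $\omega(u)$. Put $\omega(0)=+\infty$. By the triangle inequality, each set $\mathcal U_a=\{u:\omega(u)\ge a\}$ is a subspace.

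Consider the linear operator $(\mathcal Tu)(r)=u(2r)$. The hypothesis gives $|\mathcal Tu|_r^2\le\gamma|u|_{2r}^2$, so $\mathcal T$ maps $\mathcal U_a$ into itself. The terms $r^su_s$ of $u$ are eigenvectors of $\mathcal T$ for the distinct eigenvalues $2^s$. Each of them is therefore the image of $u$ under a polynomial in $\mathcal T$. Consequently,

$$\omega(r^su_s)\ge\omega(u)\qquad\text{for every term of }u.\tag{2.4}$$

The subspaces $\mathcal U_a\cap\mathbb R^d$ of constant vectors form a chain. Choose an orthonormal basis such that each of them is spanned by a part of the basis, and put $a_i=\omega(e_i)$. Then

$$\mathcal U_a\cap\mathbb R^d=\operatorname{span}\{e_i:a_i\ge a\}.\tag{2.5}$$

By the Cauchy–Schwarz inequality, the entries of $\tilde Q(r)$ are bounded. Being Puiseux series, they converge, and the limit $\tilde Q$ is positive semidefinite.

Suppose that $y^t\tilde Qy=0$. Then $u=\sum_iy_ir^{-a_i}e_i$ satisfies $\omega(u)>0$. By (2.4), each vector $w_a=\sum_{a_i=a}y_ie_i$ satisfies $\omega(w_a)>a$. By (2.5), $w_a$ lies in the span of the $e_i$ with $a_i>a$, so $w_a=0$. Hence $y=0$. □

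## 3 The principal part of a convex semidefinite program

Fix $\bar x\in S$. A *frame* consists of

- an orthonormal basis of $\mathbb R^n$, with rational weights $\beta_1,\dots,\beta_n\in[0,1]$;
- an orthonormal basis of $\mathbb R^m$, with rational weights $\alpha_1,\dots,\alpha_m\in[0,1]$.

Once a frame is given, we write vectors and matrices in its bases. We set $E_r=\operatorname{diag}(r^{\beta_j})$, $D_r=\operatorname{diag}(r^{\alpha_i/2})$ and

$$f^r(z)=\frac{f(\bar x+E_rz)-v}{r},\qquad M^r(z)=D_r^{-1}M(\bar x+E_rz)D_r^{-1}.\tag{3.1}$$

We also write $\Pi=\lim_{r\to0}E_r$ for the projection onto the coordinates of weight zero.

The *weight* of a monomial $z_1^{\nu_1}\cdots z_n^{\nu_n}$ is $\sum_j\nu_j\beta_j$. The frame is *admissible* if the Taylor series of $f(\bar x+z)-v$ has no monomial of weight less than $1$, and that of each entry $M_{ik}(\bar x+z)$ has none of weight less than $(\alpha_i+\alpha_k)/2$.

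**Lemma 3.1** *A frame is admissible if and only if $f^r(z)$ and $M^r(z)$ remain bounded as $r\to0$ for each $z$ in some nonempty open set. In that case $f^r$ and $M^r$ converge, uniformly on compact sets, to analytic maps $f^0$ and $M^0$. The Taylor series of $f^0$ and $M^0_{ik}$ consist of the monomials of weight exactly $1$ and $(\alpha_i+\alpha_k)/2$, respectively.*

*Proof* Let $g$ be $f-v$ or $M_{ik}$, and let $w$ be $1$ or $(\alpha_i+\alpha_k)/2$ accordingly. Choose a positive integer $p$ such that $pw$ and all $p\beta_j$ are integers.

The function $g(\bar x+\operatorname{diag}(t^{p\beta_j})z)$ is analytic in $(t,z)\in\mathbb R\times\mathbb R^n$. Its $l$th Taylor coefficient in $t$ at $t=0$ is an analytic function $g_l(z)$, whose Taylor series collects the monomials of weight $l/p$. Admissibility thus means that $g_l\equiv0$ for $l<pw$.

Boundedness on an open set forces these $g_l$ to vanish there, hence everywhere. Conversely, if they vanish, the quotient by $t^{pw}$ extends analytically to $t=0$, with value $g_{pw}(z)$. □

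For an admissible frame, passing to the limit shows that $f^0$ is convex, $-M^0$ is $\succeq$ convex, $f^0(0)=0$ and $M^0(0)\succeq0$. It also gives

$$f^0(E_sz)=sf^0(z),\qquad M^0(E_sz)=D_sM^0(z)D_s\qquad(s>0).\tag{3.2}$$

**Definition 3.1** An admissible frame is *regular* if the problem

$$(\mathrm P^0)\qquad\inf\{f^0(z)\mid M^0(z)\succeq0\}$$

satisfies $(A_1)$ and $(A_2)$. We then call $(\mathrm P^0)$ the *principal part* of (P).

**Theorem 3.1** *Let (P) have analytic data and satisfy $(A_1)$ and $(A_2)$, and let $\bar x\in S$.*

(i) *A regular frame exists.*

(ii) *For every regular frame and all nonzero $w\in\mathbb R^n$, $u\in\mathbb R^m$,*

$$\max_{x\in K_r}|\langle w,x-\bar x\rangle|\asymp r^{\min\{\beta_j:\,w_j\ne0\}},\qquad\max_{x\in K_r}u^tM(x)u\asymp r^{\min\{\alpha_i:\,u_i\ne0\}}.\tag{3.3}$$

*Hence the regular frame is unique, up to ordering and orthogonal changes among basis vectors of equal weight.*

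(iii) *The optimal set of $(\mathrm P^0)$ is $S-\bar x$, and it lies in the range of $\Pi$. For $x\in S$ we have $M_{ik}(x)=0$ unless $\alpha_i=\alpha_k=0$.*

*Proof* For $r>0$ put

$$Z_r=E_r^{-1}(K_r-\bar x)=\{z:M^r(z)\succeq0,\ f^r(z)\le1\}.$$

For an admissible frame, define $Z_0$ by the last expression with $r=0$, and let $U=\{z:M^0(z)\succ0,\ f^0(z)<1\}$. If $M^0(\hat z)\succ0$ for some $\hat z$, then $s\hat z\in U$ for small $s>0$. In that case convexity and Lemma 3.1 give:

$$U\ne\emptyset\text{ is dense in }Z_0,\text{ and each compact subset of }U\text{ lies in }Z_r\text{ for small }r.\tag{3.4}$$

(i) *The weights $\alpha$.* Since $x(r)\in K_{mr}\subseteq K_{2mr}$, inequality (2.3) yields $M(x(r))\preceq2m\,M(x(2r))$. Apply Lemma 2.3 and put $\alpha_i=2a_i$. We obtain a basis of $\mathbb R^m$ in which

$$D_r^{-1}M(x(r))D_r^{-1}\longrightarrow N^*\succ0.\tag{3.5}$$

As $M(x(r))$ is bounded, $\alpha_i\ge0$. Take a Slater point $x^0\in K_1$. For $r\le1$, the point $\bar x+r(x^0-\bar x)$ lies in $K_r$, and $M\succeq rM(x^0)$ there. By (2.3), $(m+1)M(x(r))\succeq rM(x^0)$, so $\alpha_i\le1$.

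*The weights $\beta$.* For $r\le1$, make a globally subanalytic selection of $y_1(r),\dots,y_n(r)\in K_r-\bar x$ maximizing $|\det(y_1,\dots,y_n)|$. The maximum is positive. By Cramer's rule,

$$K_r-\bar x\subseteq\Big\{\sum_j\lambda_jy_j(r):|\lambda_j|\le1\Big\}.\tag{3.6}$$

Let $Q(r)=\sum_jy_j(r)y_j(r)^t$ and $h_r(w)=\max_{x\in K_r}|\langle w,x-\bar x\rangle|$. Then

$$n^{-1}h_r(w)^2\le w^tQ(r)w\le n\,h_r(w)^2 .$$

Since $h_r\le h_{2r}$, we get $Q(r)\preceq n^2Q(2r)$. Lemma 2.3 provides a basis of $\mathbb R^n$ and exponents $\beta_j$ for which $E_r^{-1}Q(r)E_r^{-1}$ has a positive definite limit. By (2.2), $rh_1\le h_r\le h_1$, so $\beta_j\in[0,1]$.

The vectors $E_r^{-1}y_j(r)$ are bounded Puiseux series. They therefore converge, and their limits are linearly independent. By (3.6), the sets $Z_r$ are uniformly bounded for small $r$. Each $Z_r$ contains the simplex spanned by $0$ and these vectors. Hence some fixed open ball $B$ lies in $Z_r$ for all small $r$.

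*Regularity.* For $z\in B$ and small $r$ we have $0\le f^r(z)\le1$, and by (2.3),

$$0\preceq M^r(z)\preceq(m+1)D_r^{-1}M(x(r))D_r^{-1}.$$

By (3.5) and Lemma 3.1, the frame is admissible.

By Lemma 2.2 and (2.2), the points $E_r^{-1}(x(r)-\bar x)$ lie in $mZ_r$, so they have a cluster point $\hat z$. By (3.5), $M^0(\hat z)=N^*\succ0$. Thus $(\mathrm P^0)$ satisfies $(A_2)$.

By (3.4) and the uniform boundedness of the $Z_r$, the closed set $Z_0$ is bounded. It contains $0$, so $(\mathrm P^0)$ satisfies $(A_1)$.

(ii) Take any regular frame. By Proposition 2.1 applied to $(\mathrm P^0)$, there is $R$ with $Z_0\subseteq\{z:\|z\|<R\}$. The same inclusion holds for $Z_r$ when $r$ is small. Indeed, otherwise the convex sets $Z_r$, which contain $0$, would contain points of norm $R$ along a sequence $r\to0$, and a cluster point of these would lie in $Z_0$.

By (3.4), the $Z_r$ also contain a fixed closed ball in $U$, on which $M^r$ is uniformly positive definite for small $r$. It follows that

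$$\max_{z\in Z_r}|\langle E_rw,z\rangle|\asymp\|E_rw\|,\qquad\max_{z\in Z_r}(D_ru)^tM^r(z)(D_ru)\asymp\|D_ru\|^2 ,$$

which is (3.3).

The left-hand sides of (3.3) do not depend on the frame. They determine, for each $a$, the span of the basis vectors of weight at least $a$. Taking orthogonal complements determines the span of those of weight exactly $a$.

(iii) Suppose $z=\Pi z$. Then $E_rz=z$, and the boundedness of (3.1) shows that $f(\bar x+z)=v$, and that $M_{ik}(\bar x+z)=0$ unless $\alpha_i=\alpha_k=0$. Hence $f^0(z)=0$ and $M^0(z)=M(\bar x+z)$.

Since $f^r\ge0$ on $Z_r$, (3.4) shows that the optimal value of $(\mathrm P^0)$ is $0$. It remains to check that both optimal sets lie in the range of $\Pi$. For $x\in S$, this holds because $E_r^{-1}(x-\bar x)\in Z_r$ stays bounded. The optimal set of $(\mathrm P^0)$ is bounded and, by (3.2), invariant under every $E_s$, so it lies in that range as well. □

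*Remark 3.1* By uniqueness, a guess for the frame can be certified without computing any path. One truncates the data and checks $(A_1)$ and $(A_2)$. Section 6 proceeds in this way.

## 4 Limits of the primal and dual paths

From now on we work in a regular frame. Let $L=\{i:\alpha_i<1\}$ and $J=\{i:\alpha_i=1\}$, and let $P$ be the coordinate projection of $\mathbb R^m$ onto $J$. For $N\in S^m$ with $N_{LL}\succ0$, consider the Schur complement

$$\Sigma(N)=N_{JJ}-N_{JL}N_{LL}^{-1}N_{LJ}.$$

The formula $u^t\Sigma(N)u=\min_w\,(w,u)^tN(w,u)$ shows that $\Sigma$ is isotone, that $-\Sigma$ is $\succeq$ convex, and that $\Sigma(N)\preceq N_{JJ}$.

Given $\theta\in F_{\log}$, define

$$H(N)=-\kappa\log\det N_{LL}+\Psi_\theta(-\Sigma(N))$$

on the open convex set $\Omega=\{N:N_{LL}\succ0,\ -\Sigma(N)\in\operatorname{dom}\Psi_\theta\}$, and put $H=+\infty$ elsewhere. A term indexed by an empty set is omitted. The *selection function* is

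$$\Phi(z)=f^0(z)+H(M^0(z)).\tag{4.1}$$

It is a sum of three convex functions. Its domain is open and contains the Slater points of $(\mathrm P^0)$.

**Theorem 4.1** *Let (P) have analytic data and satisfy $(A_1)$ and $(A_2)$, and let $\theta\in F_{\log}$. Then $\Phi$ has a unique minimizer $z^\theta$. Let $r_k\to0^+$, let $x_k\in\operatorname{dom}\phi_{r_k}$ satisfy $\|\nabla\phi_{r_k}(x_k)\|=o(r_k)$, and set $Y_k=\theta'(G(x_k)/r_k)$. Then $E_{r_k}^{-1}(x_k-\bar x)\to z^\theta$, and*

$$x_k\to\bar x+\Pi z^\theta,\qquad Y_k\to\begin{pmatrix}0&0\\0&\theta'\big(-\Sigma(M^0(z^\theta))\big)\end{pmatrix},\tag{4.2}$$

*where the blocks are indexed by $L$ and $J$.*

The proof rests on two lemmas. Put $\Delta_r=r^{-1/2}D_r$ and

$$H^r(N)=\Psi_\theta(-\Delta_rN\Delta_r)-\sum_{i\in L}\theta(-r^{\alpha_i-1}).$$

**Lemma 4.1** *If $r_k\to0^+$ and $N_k\to N\in\Omega$, then*

$$H^{r_k}(N_k)\to H(N),\qquad\theta'(-\Delta_{r_k}N_k\Delta_{r_k})\to\operatorname{diag}\big(0,\theta'(-\Sigma(N))\big).$$

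*Proof* Write $r=r_k$, $\Delta=\Delta_r$, $W=\Delta N_k\Delta$ and $\Sigma=\Sigma(N)$. Choose $h$ with $\Sigma+hI\succ0$, which is equivalent to $N+hP\succ0$. Since $\Delta^{-1}\to P$,

$$W+hI=\Delta(N_k+h\Delta^{-2})\Delta,\qquad N_k+h\Delta^{-2}\to N+hP\succ0.\tag{4.3}$$

Therefore

$$(W+hI)^{-1}\to P(N+hP)^{-1}P=\operatorname{diag}\big(0,(\Sigma+hI)^{-1}\big).\tag{4.4}$$

Thus the $|J|$ smallest eigenvalues of $W$ converge to those of $\Sigma$, and the others tend to $+\infty$.

By (4.3), $W+hI$ lies between two fixed positive multiples of $\Delta^2$. So the large eigenvalues of $W$ can be labeled $\lambda_i$, $i\in L$, in such a way that $\lambda_i\asymp r^{\alpha_i-1}$. Take determinants in (4.3) and use $\det(N+hP)=\det N_{LL}\det(\Sigma+hI)$. This gives

$$\prod_{i\in L}\lambda_ir^{1-\alpha_i}\to\det N_{LL}.$$

By (2.1), for $i\in L$,

$$\theta(-\lambda_i)-\theta(-r^{\alpha_i-1})=-\int_{r^{\alpha_i-1}}^{\lambda_i}\theta'(-s)\,ds=-\kappa\log(\lambda_ir^{1-\alpha_i})+o(1).$$

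Summing over $i\in L$ and adding the terms of the small eigenvalues proves the first limit.

For the second, write $\theta'(-W)=g((W+hI)^{-1})$, where $g(y)=\theta'(h-1/y)$ for $y>0$ and $g(0)=0$. The function $g$ is continuous on a neighborhood, in $[0,+\infty[$, of the spectrum of the limit in (4.4). The claim follows. □

**Lemma 4.2** *The function $\Phi$ has compact level sets and a unique minimizer.*

*Proof* On bounded subsets of $\operatorname{dom}\Phi$, all three terms of $\Phi$ are bounded below, because $\Sigma(N)\preceq N_{JJ}$. When $z$ approaches a boundary point of the domain, either $\det M^0_{LL}(z)\to0$, or an eigenvalue of $-\Sigma(M^0(z))$ tends to $b$. In both cases $\Phi(z)\to+\infty$. So the level sets are closed.

If one of them is unbounded, then $\Phi$ is bounded above on a ray $z+sd$, $s\ge0$, with $d\ne0$. As $s\to+\infty$, convexity gives $f^0\ge-O(s)$ and $M^0\preceq O(s)I$ along this ray. Hence $-\log\det M^0_{LL}\ge-O(\log s)$. By (2.1), also $\theta(\mu)\ge-O(\log s)$ for each eigenvalue $\mu$ of $-\Sigma(M^0)$. The upper bound on $\Phi$ now yields

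$$f^0(z+sd)\le O(\log s),\qquad\theta(\mu)\le O(s).$$

As $\theta$ grows superlinearly, $\mu\le o(s)$, and so $M^0(z+sd)\succeq-o(s)I$. Thus $d$ is a recession direction of $f^0$ and of every convex function $-u^tM^0u$. This contradicts $(A_1)$ for $(\mathrm P^0)$.

The level sets are therefore compact, and a minimizer exists. On a segment of minimizers, each of the three terms of $\Phi$ is affine. Apply Lemma 2.1 to the log barrier and to $\theta$. It shows that $M^0_{LL}$ and $\Sigma(M^0)$ are constant on the segment, and then so is $f^0$.

Suppose the segment is not a point. By analyticity, $f^0$ and $M^0_{LL}$ are constant on the line containing it. Then $\Sigma(M^0)$ is analytic on this line, hence constant too. The whole line consists of minimizers, a contradiction. □

*Proof of Theorem 4.1* The function

$$\Phi^r(z)=f^r(z)+H^r(M^r(z))$$

differs from $r^{-1}\phi_r(\bar x+E_rz)$ by a constant, so it is convex. Put $z_k=E_{r_k}^{-1}(x_k-\bar x)$. Then

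$$\nabla\Phi^{r_k}(z_k)=r_k^{-1}E_{r_k}\nabla\phi_{r_k}(x_k)\to0.\tag{4.5}$$

By Lemmas 3.1 and 4.1, $\Phi^{r_k}\to\Phi$ uniformly on compact subsets of $\operatorname{dom}\Phi$.

Take any $\delta>0$ such that the closed ball of radius $\delta$ around $z^\theta$ lies in $\operatorname{dom}\Phi$. By uniqueness of $z^\theta$, there is $\epsilon>0$ such that $\Phi^{r_k}\ge\Phi^{r_k}(z^\theta)+\epsilon$ on the boundary of this ball, for all large $k$. If $\|z_k-z^\theta\|\ge\delta$, convexity gives

$$\langle\nabla\Phi^{r_k}(z_k),z_k-z^\theta\rangle\ge\Phi^{r_k}(z_k)-\Phi^{r_k}(z^\theta)\ge\frac\epsilon\delta\|z_k-z^\theta\| .$$

By (4.5) this is impossible for large $k$. Hence $z_k\to z^\theta$, and $x_k=\bar x+E_{r_k}z_k\to\bar x+\Pi z^\theta$.

Finally, $G(x_k)/r_k=-\Delta_{r_k}M^{r_k}(z_k)\Delta_{r_k}$, and $M^{r_k}(z_k)\to M^0(z^\theta)\in\Omega$. Lemma 4.1 gives the limit of $Y_k$. □

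For the log barrier, $H(N)=-\log\det N$, and the result takes a simple form.

**Corollary 4.1** *Under the assumptions of Theorem 3.1, let $z^*$ be the minimizer of $f^0-\log\det M^0$, and let $N^*=M^0(z^*)$. The central path of (P) converges to*

$$x^*=\bar x+\Pi z^*,\qquad Y^*=P(N^*)^{-1}P .$$

*The diagonal entries and the suitably ordered eigenvalues of $M(x(r))$ are $\asymp r^{\alpha_i}$. Exactly $\tau$ of the weights $\alpha_i$ lie in $]0,1[$.*

*Proof* The limits are those of (4.2). Theorem 4.1 also gives $D_r^{-1}M(x(r))D_r^{-1}\to N^*\succ0$. So $M(x(r))$ lies between two fixed positive multiples of $D_r^2$, which gives the orders of the diagonal entries and of the eigenvalues.

It follows that $M(x^*)$ has rank $\#\{i:\alpha_i=0\}$. By Theorem 3.1(iii), this is the maximal rank on $S$.

The matrix $Y^*$ has rank $|J|$. It is dual optimal, because $Y(r)$ has dual value $f(x(r))-mr\ge v-mr$. Conversely, any $Y\in T$ satisfies $Y\cdot M(x(r))\le f(x(r))-v\le mr$. Hence $\sum_ir^{\alpha_i}Y_{ii}=O(r)$, so $Y_{ii}=0$ for $i\in L$, and $\operatorname{rank}Y\le|J|$. □

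## 5 Linear semidefinite programs

In this section $f$ and $G$ are affine. We write

$$f(\bar x+z)=v+\langle c,z\rangle,\qquad M(\bar x+z)=M(\bar x)+\sum_jz_jA_j .$$

For $N\in S^m$, let $N^{[a]}$ be obtained by keeping the entries with $(\alpha_i+\alpha_k)/2=a$ and replacing the others by zero. Admissibility gives $M(\bar x)=M(\bar x)^{[0]}$, and

$$c_j=0\ \text{ if }\beta_j<1,\qquad f^0(z)=\langle c,z\rangle,\qquad M^0(z)=M(\bar x)+\sum_jz_jA_j^{[\beta_j]}.\tag{5.1}$$

The matrices $A_j^{[\beta_j]}$ are linearly independent. Otherwise $M^0$ would be constant on a line through $0$, with $f^0\le0$ on one half of it, contradicting $(A_1)$ for $(\mathrm P^0)$. The same argument shows that the $A_j$ are linearly independent. In particular $A_j^{[\beta_j]}\ne0$, so

$$\text{each }\beta_j\text{ equals }(\alpha_i+\alpha_k)/2\text{ for some }i,k.\tag{5.2}$$

*Remark 5.1* If $\tau=0$, then $\alpha_i\in\{0,1\}$. The coordinates of weight $1/2$ enter only the off-diagonal block of $M^0$. The function $\Phi$ is invariant under changing all their signs, so they vanish at $z^\theta$. What remains of $\Phi$ separates, and the coordinates of weight $0$ maximize $\log\det M^0_{LL}$. We recover the analytic center.

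We say that a finite set $\Lambda\subseteq[0,1]$ has the *midpoint property* if every $a\in\Lambda\,\cap\,]0,1[$ can be written as $(a^-+a^+)/2$ with $a^\pm\in\Lambda$ and $a^-<a<a^+$. If such a set meets $]0,1[$, it contains $0$ and $1$.

**Theorem 5.1** *For a linear SDP satisfying $(A_1)$ and $(A_2)$, the set $\Lambda=\{\alpha_1,\dots,\alpha_m\}$ has the midpoint property.*

*Proof* The optimality condition for $z^*$ reads $c_j=(N^*)^{-1}\cdot A_j^{[\beta_j]}$ for all $j$. Let $a\in\Lambda\,\cap\,]0,1[$. By (5.1),

$$(N^*)^{-1}\cdot(N^*)^{[a]}=\sum_{\beta_j=a}z_j^*\,(N^*)^{-1}\cdot A_j^{[a]}=\sum_{\beta_j=a}z_j^*c_j=0 .$$

Suppose $a$ is not the midpoint of two distinct elements of $\Lambda$. Then $(N^*)^{[a]}$ consists only of the diagonal block of $N^*$ indexed by $\{i:\alpha_i=a\}$. It is nonzero and positive semidefinite, so its inner product with $(N^*)^{-1}\succ0$ is positive. This is a contradiction. □

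The next lemma is a standard estimate for the absorption probabilities of a Markov chain.

**Lemma 5.1** *If $\Lambda$ has the midpoint property and has $s$ elements in $]0,1[$, then its elements are rational, with a common denominator at most $2^s$.*

*Proof* We may assume $s\ge1$. Let $\mathbf a$ be the vector of the elements in $]0,1[$. The relations $2a=a^-+a^+$ form a system $(2I-B)\mathbf a=\mathbf e$, where $B$ and $\mathbf e$ have entries in $\{0,1\}$. Here $(By)_a=y_{a^-}+y_{a^+}$, with the convention $y_0=y_1=0$.

Let $By=\lambda y$ with $y\ne0$, and let $a$ be the smallest element at which $|y_a|$ is maximal. Then

$$|\lambda||y_a|\le|y_{a^-}|+|y_{a^+}|<2|y_a| .$$

So $B/2$ has spectral radius less than $1$. Since $B$ has nonnegative entries,

$$\det(2I-B)=2^s\exp\Big(-\sum_{l\ge1}\frac{\operatorname{trace}\big((B/2)^l\big)}{l}\Big)\in\;]0,2^s].$$

By Cramer's rule, this integer is a common denominator of the entries of $\mathbf a$. □

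**Theorem 5.2** *Consider a linear SDP satisfying $(A_1)$ and $(A_2)$, and let $q$ be the least common denominator of $\alpha_1,\dots,\alpha_m$. Let $(x(r),Y(r))$ be the exact path (1.1) of the log barrier or of the modified barrier, and let $(x^*,Y^*)$ be its limit.*

(i) *We have $q\le2^\tau$ and $\tau\le\max\{0,m-2\}$.*

(ii) *For a positive integer $\rho$, the map $t\mapsto(x(t^\rho),Y(t^\rho))$, $t>0$, extends analytically across $t=0$ if and only if $q$ divides $\rho$.*

(iii) *We have $\|x(r)-x^*\|+\|Y(r)-Y^*\|=O(r^{1/q})$.*

*Proof* (i) By Corollary 4.1, $\Lambda$ has at most $\tau$ elements in $]0,1[$. Theorem 5.1 and Lemma 5.1 give $q\le2^\tau$. If $\tau>0$, then $0$ and $1$ occur among the $\alpha_i$, so $\tau\le m-2$.

(ii) Write $\theta(u)=-\log(\sigma-u)$, with $\sigma\in\{0,1\}$. Then $x(r)$ is the unique critical point of the strictly convex function $f-r\log\det(M+\sigma rI)$, and $Y(r)=r(M(x(r))+\sigma rI)^{-1}$.

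For real $t$ of either sign, put

$$E(t)=\operatorname{diag}(t^{2q\beta_j}),\qquad D(t)=\operatorname{diag}(t^{q\alpha_i}),\qquad\hat D(t)=\operatorname{diag}(t^{q(1-\alpha_i)}).$$

By (5.2), all the exponents are nonnegative integers. By admissibility,

$$N(t,z)=D(t)^{-1}\big(M(\bar x+E(t)z)+\sigma t^{2q}I\big)D(t)^{-1}$$

is a polynomial in $(t,z)$, and $N(0,z)=M^0(z)+\sigma P$.

The function $\psi(t,z)=\langle c,z\rangle-\log\det N(t,z)$ is analytic near $(0,z^\theta)$, and $\psi(0,\cdot)=\Phi$. Its Hessian in $z$ at this point is positive definite, because the $A_j^{[\beta_j]}$ are linearly independent. The implicit function theorem gives an analytic curve $z(t)$, defined for small $|t|$, with

$$z(0)=z^\theta,\qquad N(t,z(t))\succ0,\qquad\nabla_z\psi(t,z(t))=0 .$$

Let $t\ne0$ and $r=t^{2q}$. Under the invertible substitution $x=\bar x+E(t)z$, the function $\psi(t,\cdot)$ becomes $r^{-1}f-\log\det(M+\sigma rI)$, up to a constant. Hence, for both signs of $t$,

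$$x(t^{2q})=\bar x+E(t)z(t),\qquad Y(t^{2q})=\hat D(t)\,N(t,z(t))^{-1}\hat D(t).$$

The right-hand sides are analytic at $t=0$, and the left-hand sides are even in $t$. So both are analytic functions of $t^2=r^{1/q}$. This proves that the condition $q\mid\rho$ is sufficient.

Conversely, $M_{ii}(x(r))+\sigma r\asymp r^{\alpha_i}$, because $N(0,z^\theta)\succ0$. If $x(t^\rho)$ is analytic at $0$, then each $\rho\alpha_i$ is the order of vanishing of an analytic function, hence an integer. So $q$ divides $\rho$.

(iii) This follows from (ii) with $\rho=q$. □

For $\tau=0$, Theorem 5.2 gives the analyticity theorem of Halická (2002). For $\Lambda=\{0,\tfrac12,1\}$, the case of da Cruz Neto et al. (2005), it gives analyticity in $\sqrt r$. Linearity is needed in this section: for the problem $\inf\{x^4\mid x\ge0\}$ we have $\Lambda=\{\tfrac14\}$.

## 6 Sharpness

The first example is a standard one in the study of error bounds (see Sturm 2000; de Klerk 2002).

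**Proposition 6.1** *For every $\tau\ge1$ there is a linear SDP satisfying $(A_1)$ and $(A_2)$, with defect $\tau$ and $m=\tau+2$, whose central path has $q=2^\tau$ and $\|x(r)-x^*\|\asymp r^{1/2^\tau}$.*

*Proof* Minimize $x_0$ over $(x_0,\dots,x_\tau)$ subject to

$$\begin{pmatrix}1&x_1&\cdots&x_\tau&0\\x_1&x_0&&&\\\vdots&&\ddots&&\\x_\tau&&&x_{\tau-1}&\\0&&&&x_\tau\end{pmatrix}\succeq0 .$$

The only optimal point is $0$, and $x_j\equiv1/(\tau+1)$ is a Slater point.

Give weight $0$ to the first row. Give weight $2^{-j}$ to the variable $x_j$ and to the row with diagonal entry $x_j$. This frame is admissible and truncation leaves the problem unchanged, so the frame is regular. By Corollary 4.1, the defect is $\tau$ and $x_j(r)\asymp r^{1/2^j}$. □

**Proposition 6.2** *Every nonempty finite set $\Lambda\subseteq[0,1]$ with the midpoint property is the set of weights $\alpha_i$ of some linear SDP satisfying $(A_1)$ and $(A_2)$. In particular, every positive integer occurs as $q$.*

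*Proof* The sets $\{0\}$ and $\{1\}$ arise from $\inf\{0\mid0\le x\le1\}$ and $\inf\{x\mid x\ge0\}$. Every other $\Lambda$ contains $0$ and $1$, and it is rational by Lemma 5.1. Put $\Lambda^\circ=\Lambda\,\cap\,]0,1[$. With one variable $x_a$ for each $a\in\Lambda$, consider

$$\inf\Big\{x_1\ \Big|\ x_0\le1,\quad x_a\ge0\ \ (a\in\Lambda),\quad\begin{pmatrix}x_{a^-}&x_a\\x_a&x_{a^+}\end{pmatrix}\succeq0\ \ (a\in\Lambda^\circ)\Big\}.\tag{6.1}$$

The point $x_a=\exp(a^2-2)$ is a Slater point. If $x$ is feasible and $x_1=0$, descending induction gives $x_a=0$ for all $a>0$. So $S$ is the segment $0\le x_0\le1$.

Take $\bar x=0$. Give weight $a$ to $x_a$ and to every row with diagonal entry $x_a$, and weight $0$ to the row $1-x_0$. Again the frame is admissible and truncation changes nothing, so the frame is regular.

For the last assertion, take $\Lambda=\{0,1/q,\dots,1\}$. □

The limit in (6.1) can be computed explicitly. The substitution $x_a\mapsto\lambda^{1-a}x_a$ preserves the objective. It multiplies the product of the determinants of all blocks other than $1-x_0$ by $\lambda^\nu$, where

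$$\nu=1+3\sum_{a\in\Lambda^\circ}(1-a).$$

Stationarity at $\lambda=1$ gives $x_0(r)=\nu/(\nu+1)$. The limit is thus $x_0^*=5/7$ for $\Lambda=\{0,\frac12,1\}$, and $x_0^*=4/5$ for $\Lambda=\{0,\frac13,\frac23,1\}$. In both cases the analytic center has $x_0=2/3$.

Our last example shows that the rate in Theorem 5.2 cannot be deduced from a growth condition on the objective.

**Proposition 6.3** *For every $k\ge2$ there is a linear SDP satisfying $(A_1)$ and $(A_2)$, with $m=3k+4$, such that*

$$\max_{x\in K_r}\operatorname{dist}(x,S)=O(r^{1/2}),\qquad\text{while its central path has}\qquad\|x(r)-x^*\|\asymp r^{1/2^k}.$$

*Proof* Take (6.1) with $\Lambda=\{0,\frac12,1\}\cup\{\frac12+2^{-j}:2\le j\le k\}$. Put $e=\frac12+2^{-k}$, and add the redundant constraint $x_{1/2}+x_e\ge0$, with row weight $\frac12$.

Truncation replaces the new constraint by $x_{1/2}\ge0$, so the frame remains regular. All positive weights are at least $\frac12$, and $0\le x_0\le1$ on $C$. Hence (3.3) gives the first estimate.

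Stationarity under the substitution above now reads

$$\frac{x_0(r)}{1-x_0(r)}=\nu+\frac12-2^{-k}\,\frac{x_e(r)}{x_{1/2}(r)+x_e(r)} .$$

By Corollary 4.1, $x_a(r)\asymp r^a$ for every $a\in\Lambda$. The last fraction is therefore $\asymp r^{1/2^k}$, and so is $|x_0(r)-x_0^*|$. The other coordinates are $O(r^{1/2})$. □
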